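# On the Error Probability of Random Linear Streaming Codes in Multi-Hop Relay Networks: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. (arXiv:2512.15049) gave a matrix formula for the slot error probability of large-field Random Linear Streaming Codes (RLSCs) on an $L$-hop line of i.i.d. packet erasure channels, at rates below capacity. We give a short proof of this formula for every $L$ and every decoding delay. Our hypothesis is the one that the original argument uses: the *end-to-end* receiver matrix satisfies the Generalized MDS (GMDS) condition. The error event is found by deleting one block of columns, errors are counted at their deadlines, and the five-term numerator is the expectation of one identity between integers.

The original statement assumes GMDS only hop by hop, and an example shows that it is false in that form. For the random code with arbitrary finite packet lengths and rate below capacity, the same column deletion gives the exact error probability as a min-cut expression. This value converges exponentially fast to the matrix formula as the packets on all hops but the last grow longer.

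**Index Terms.** Random linear streaming codes, multi-hop relay networks, information debt, large finite field.

## I. Introduction

Interactive audio, video and control traffic loses its value after a deadline, which often leaves no time for retransmission. A streaming code protects such traffic by mixing past source symbols into each new packet. We study how often a random code of this kind misses the deadline when its packets pass through several relays.

### A. Streaming Codes for Adversarial Channel

Martinian and Sundberg [2] constructed low-delay codes against erasure bursts on one link. Fong et al. [3] treated one relay, and Domanovitz et al. [4] treated a line of relays. These works guarantee recovery for a prescribed family of erasure patterns.

### B. Streaming Codes for Stochastic Channel

Su et al. [6] computed the exact error probability of point-to-point RLSCs. They combined Martinian's *information debt* [5] with the GMDS condition and a renewal argument. The analysis was carried to Gilbert–Elliott channels in [7].

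Huang et al. [1] extended it to Multi-hop Relay Networks (MRN) by tracking the symbols *detained* at each node. Their main result [1, Theorem 2], whose two-hop case is [1, Theorem 1], writes the error probability as a quotient of two matrix expressions. The state process and the formula are theirs, and theirs is the only earlier derivation we know.

### C. Random Linear Coding on Line Networks

Random linear coding attains the min-cut [8], and on a line the ranks held by the nodes evolve like queues in tandem [9], [10]. We apply this idea to subsets of columns. From queueing theory we borrow Lindley's recursion [11], Loynes' backward construction [12], and the Chernoff bound for tandem servers [13]. The instances needed here are proved below.

### D. Challenges and Our Contributions

The argument of [1] finds the error event by induction over decoding rounds and builds four transition matrices by nested embeddings. It then invokes a Markov renewal theorem and evaluates the expectations in two appendices of matrix calculations. It also assumes GMDS for each encoder but applies GMDS to their product, which need not inherit the property. Our contributions are as follows.

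- First, under end-to-end GMDS, we obtain the error event for all $L$ at once by comparing two copies of a scalar recursion (Proposition 1).
- Second, under the same condition and below capacity, we prove the formula of [1] and a shorter equivalent (Theorem 1). No renewal theorem is needed, and the matrix calculations reduce to identities (8) and (11).
- Third, we drop the end-to-end condition. For all finite packet lengths and rates below capacity, we find the exact error probability and bound its distance from the formula (Theorem 2). The two can differ, so the statement of [1] with only hop-by-hop GMDS cannot be proved.

Section II fixes the model. Sections III and IV, with Appendix A, contain the whole proof of Theorem 1. Section V treats finite packet lengths, Section VI gives the counterexample, and Section VII concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$, $\bar x=1-x$ and $x^+=\max(x,0)$. The indicator function is $\mathbf 1\{\cdot\}$, and $\vec{\mathbf 1}$ is an all-ones column. Distributions are row vectors. Matrices may be countably infinite.

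## II. System Model and Definitions

**Encoders and channel.** The nodes are $r_0,\dots,r_L$, and their memories are unbounded. In slot $t\ge1$, the source $r_0$ stores a new message $\mathbf s(t)\in\mathbb F^K$. Then, for $l=0,\dots,L-1$ in order, $r_l$ sends a packet of $N_l$ linear combinations of its stored symbols. The packet is erased if $e_l(t)=1$ and is stored by $r_{l+1}$ if $e_l(t)=0$. All $e_l(t)$ are independent, with $\Pr(e_l(t)=0)=q_l$.

Write $N=N_{L-1}$, and call the hops $l\le L-2$ *upstream*. Throughout, the rate is below capacity:
$$K<q_lN_l\qquad(0\le l<L).\tag{1}$$
We also allow *ideal* upstream hops, on which a delivered packet copies the sender's memory. For them, (1) means $q_l>0$.

Let $f_l(t)$ be the index of the newest message that has influenced $r_l$ by the end of slot $t$. Thus $f_0(t)=t$, $f_l(0)=0$, and
$$f_{l+1}(t)=\bar e_l(t)f_l(t)+e_l(t)f_{l+1}(t-1).$$
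Put $f=f_L$. This function is nondecreasing.

**Decodability.** Let $\mathcal H(u)$ be the matrix that maps $\mathbf s(1),\dots,\mathbf s(u)$ to the symbols received by $r_L$ up to slot $u$.

**Definition 1.** The message $\mathbf s(t)$ is *decodable at time $u\ge t$* if its $K$ coordinate vectors lie in the row space of $\mathcal H(u)$. It is *$\Delta$-decodable* if it is decodable at time $t+\Delta$.

Apply rank–nullity to the map that deletes these $K$ coordinates from the row space. This gives
$$\mathbf s(t)\text{ is decodable at time }u\iff\text{deleting its columns lowers }\operatorname{rank}\mathcal H(u)\text{ by }K.\tag{2}$$

For $u>\Delta$, let $p(u)$ be the limit, as $|\mathbb F|\to\infty$, of the probability that $\mathbf s(u-\Delta)$ is not decodable at time $u$. The slot error probability is
$$p_e=\lim_{T\to\infty}\frac1T\sum_{t=1}^Tp(t+\Delta).$$
The proofs below show that these limits exist.

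**Assumptions on the code.** A *transversal* of a square matrix is a choice of one entry in each row and column. A matrix is *GMDS* if every square submatrix that has a transversal of nonzero entries is invertible.

**(I) Random coding.** The coding coefficients are uniform on $\mathbb F\setminus\{0\}$, and independent of each other and of the erasures.

**(II) Hop-by-hop GMDS.** The cumulative generator matrix of each encoder is GMDS.

**(III) End-to-end GMDS.** The matrix $\mathcal H(u)$ is GMDS, and a row received in slot $t$ is nonzero exactly in the columns $[Kf(t)]$.

Since the field grows first, (II) and (III) are required only on each finite horizon, with probability tending to one. In this sense (I) implies (II). Indeed, each of the finitely many determinants concerned is a nonzero polynomial in the coefficients, and such a polynomial of degree $n$ vanishes with probability at most $n/(|\mathbb F|-1)$ [16].

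The model of [1] states (I) and (II), while its Appendix A argues from (III). With ideal upstream hops, $\mathcal H$ consists of the unerased rows of the last generator matrix, so (III) does follow. With finite packets it can fail.

**Example 1.** Let $L=2$, $K=1$, $N_0=2$ and $N_1=3$. Suppose the first hop erases slots 1 and 2, and both hops deliver in slot 3. The destination then receives three equations in three unknowns. All three are combinations of the relay's two symbols, so their rank is at most two.

## III. Characterization of Error Event of RLSCs in MRN

**Definition 2.** The number of messages detained at $r_l$ is $d_l(t)=f_l(t)-f_{l+1}(t)$. Their total is $a(t)=t-f(t)$. The information debt is given by $I_d(0)=0$ and
$$I_d(t)=\big[I_d(t-1)+K\big(f(t)-f(t-1)\big)-N\bar e_{L-1}(t)\big]^+.\tag{3}$$
Its zeros are $0=t_0<t_1<\cdots$, and $z(u)$ is the last zero not exceeding $u$.

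Here $Kd_l$ is the detained count $D_l$ of [1], read at the end of the slot, and $a$ is the age of information at the destination (cf. [14]). In [1] the debt is $[D_L-W]^+$, where $D_L$ and $W$ count the unknowns and equations received since the previous zero. That is the same recursion as (3).

For a set $S$ of column indices, let $R^S(u)$ be the rank of the columns of $\mathcal H(u)$ indexed by $S$, with $R^S(0)=0$.

**Lemma 1.** Under (III), for every $S$,
$$R^S(u)=\min\big\{R^S(u-1)+N\bar e_{L-1}(u),\ |S\cap[Kf(u)]|\big\}.\tag{4}$$

*Proof:* Append the rows of slot $u$ one at a time. The rank cannot exceed $|S\cap[Kf(u)]|$. While it is smaller, take a largest invertible submatrix on columns in $S$. It has a transversal of nonzero entries. Border it with the new row and an unused column of $S\cap[Kf(u)]$. The new corner entry is nonzero, so the bordered matrix is invertible and the rank rises by one. ∎

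**Proposition 1.** Suppose that (4) holds for every $S$ up to time $u$. Then $\mathbf s(t)$ is decodable at time $u$ if and only if $t\le f(z(u))$.

*Proof:* If $t>f(u)$, the columns of $\mathbf s(t)$ are zero and both statements fail. Otherwise, let $v\le u$ be the first slot with $f(v)\ge t$.

Consider the deficiency $|S\cap[Kf(w)]|-R^S(w)$ at time $w$. When $S$ contains all columns, (4) shows that it obeys (3), so it equals $I_d(w)$. When $S$ omits just the columns of $\mathbf s(t)$, call it $I'(w)$. Then $I'$ also obeys (3), except that its increment in slot $v$ is smaller by $K$. By (2), $\mathbf s(t)$ is decodable at time $u$ exactly when $I'(u)=I_d(u)$.

If $x'<x$, then either $(x')^+<x^+$ or both are zero. Hence $I'<I_d$ from slot $v$ until the first zero of $I_d$ at or after $v$, and the two agree from that zero on. So $I'(u)=I_d(u)$ if and only if $z(u)\ge v$, that is, $f(z(u))\ge t$. ∎

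Thus the messages with $f(t_i)<t\le f(t_{i+1})$ first become decodable at time $t_{i+1}$. They are $\Delta$-decodable exactly when $t\ge t_{i+1}-\Delta$, which is [1, Corollary 1]. Since $f(z)=z-a(z)$, we also have, under (III),
$$p(u)=p^\star(u),\qquad\text{where }p^\star(u)\triangleq\Pr\big(u-z(u)+a(z(u))>\Delta\big).\tag{5}$$

## IV. Characterization of Error Probability of RLSCs in MRN

Let $X(t)=(d_0(t),\dots,d_{L-1}(t),I_d(t))$, and let $c_l$ be the increase of $f_l$ during a slot. Then $c_0=1$, and the slot acts by
$$c_{l+1}=\bar e_l(d_l+c_l),\qquad d_l^{\rm new}=e_l(d_l+c_l),\qquad I_d^{\rm new}=(I_d+Kc_L-N\bar e_{L-1})^+.\tag{6}$$
So $X$ is a Markov chain on the states reachable from $\mathbf 0$. Each erasure pattern contributes its probability $\prod_lq_l^{\bar e_l}\bar q_l^{\,e_l}$ to the transition (6). These $2^L$ patterns are the nested bands of [1].

Split the transition matrix into blocks $\mathbf T_{0,0},\mathbf T_{0,\phi},\mathbf T_{\phi,0},\mathbf T_{\phi,\phi}$, where $0$ denotes zero debt and $\phi$ denotes positive debt. Put
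$$\mathbf A=\sum_{i\ge0}\mathbf T_{\phi,\phi}^i,\qquad \mathbf T^{(1)}=\mathbf T_{0,0},\qquad \mathbf T^{(k)}=\mathbf T_{0,\phi}\mathbf T_{\phi,\phi}^{k-2}\mathbf T_{\phi,0}\quad(k\ge2).$$
A *round* runs from one zero of the debt to the next, and $\mathbf T^{(k)}$ describes the rounds of length $k$. The chain $X(t_i)$ therefore has transition matrix
$$\mathbf T_{0\to0}=\mathbf T_{0,0}+\mathbf T_{0,\phi}\mathbf A\mathbf T_{\phi,0}.$$

**Lemma 2.** The chain $X$ is irreducible and positive recurrent. Its law converges in total variation to its stationary law $\mu$, under which $a$ has finite mean.

This routine stability check, which [1] leaves implicit, is in Appendix A.

Write $\mu=(\kappa\pi,\mu_\phi)$, where $\kappa=\mu(I_d=0)$ and $\pi$ is a probability vector. Start a round from $\pi$. Let $\omega$ be its length, and let $\alpha$ and $\beta$ be the values of $a$ at its start and end. Since $a$ grows by at most one per slot, $\beta\le\alpha+\omega$.

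**Proposition 2.** The vector $\pi$ is the unique probability solution of $\pi\mathbf T_{0\to0}=\pi$. The variables $\alpha$ and $\beta$ have the same law, with finite mean. Moreover, Kac's formula holds:
$$\mathbb E\{\omega\}=1+\pi\mathbf T_{0,\phi}\mathbf A\vec{\mathbf 1}=1/\kappa.$$

*Proof:* Iterate the balance equation $\mu_\phi=\kappa\pi\mathbf T_{0,\phi}+\mu_\phi\mathbf T_{\phi,\phi}$. The remainder $\mu_\phi\mathbf T_{\phi,\phi}^n$ tends to zero by recurrence, so $\mu_\phi=\kappa\pi\mathbf T_{0,\phi}\mathbf A$. The other balance equation, $\kappa\pi=\kappa\pi\mathbf T_{0,0}+\mu_\phi\mathbf T_{\phi,0}$, becomes $\pi=\pi\mathbf T_{0\to0}$. Irreducibility gives uniqueness, and Lemma 2 gives the finite mean.

Finally, sum $\Pr(\omega>k)=\pi\mathbf T_{0,\phi}\mathbf T_{\phi,\phi}^{k-1}\vec{\mathbf 1}$ over $k\ge1$, and use $\kappa+\mu_\phi\vec{\mathbf 1}=1$. ∎

The next lemma gives the ratio in [1, Corollary 2], where $\omega+\alpha-\beta$ is written $D_L(t_{i+1})/K$.

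**Lemma 3.** Let $\lambda=\min\{(\omega+\alpha-\Delta-1)^+,\ \omega+\alpha-\beta\}$. Then $p^\star(u)$ converges to
$$p^\star\triangleq1-\kappa\sum_{k=0}^{\Delta}\Pr(\omega>k,\ \alpha+k\le\Delta)=\frac{\mathbb E\{\lambda\}}{\mathbb E\{\omega+\alpha-\beta\}}.\tag{7}$$

*Proof:* By (5),
$$1-p^\star(u)=\sum_{k=0}^\Delta\Pr\big(z(u)=u-k,\ a(u-k)+k\le\Delta\big).$$
Apply the Markov property at time $u-k$ and let $u\to\infty$. By Lemma 2, the $k$-th term tends to $\kappa\Pr(\omega>k,\ \alpha+k\le\Delta)$. This proves convergence.

Let $g(x)=(x-\Delta-1)^+$, so that $g(x+1)-g(x)=\mathbf 1\{x>\Delta\}$ for integers $x$. Since $\kappa\mathbb E\{\omega\}=1$,
$$p^\star=\kappa\,\mathbb E\Big\{\sum_{k=0}^{\omega-1}\mathbf 1\{\alpha+k>\Delta\}\Big\}=\kappa\,\mathbb E\{g(\alpha+\omega)-g(\alpha)\}.$$
On the other hand, $\beta\le\alpha+\omega$ gives
$$\lambda=g(\alpha+\omega)-g(\beta).\tag{8}$$
Indeed, the minimum defining $\lambda$ is its first entry when $\beta\le\Delta+1$, and its second entry otherwise. As $\alpha$ and $\beta$ have the same law, $\mathbb E\{\lambda\}=p^\star/\kappa$ and $\mathbb E\{\omega+\alpha-\beta\}=1/\kappa$. ∎

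It remains to write (7) with matrices. For zero-debt states $x$ and integers $j\ge0$, define
$$\mathbf Q_{x,j}=\mathbf 1\{a(x)=j\},\qquad \tilde\pi=\pi\mathbf Q,\qquad \mathbf P_{j,x}=\pi(x\mid a=j).$$
Row $j$ of $\mathbf P$ is zero if $\tilde\pi_j=0$. Also define
$$\gamma_j=1-g(j),\qquad \mathbf B_n=\operatorname{diag}\big((j-n)^+\big)_{j\ge0},\qquad \mathbf M_n=\operatorname{diag}\big(\mathbf 1\{j\le n\}\big)_{j\ge0}.$$

**Lemma 4.** The denominator and numerator in (7) are
$$\mathbb E\{\omega+\alpha-\beta\}=\pi\big[\mathbf T_{0,0}+\mathbf T_{0,\phi}\mathbf A(\mathbf I+\mathbf A)\mathbf T_{\phi,0}\big]\vec{\mathbf 1},\tag{9}$$
$$\begin{aligned}\mathbb E\{\lambda\}={}&\tilde\pi\mathbf P\mathbf T_{0\to0}\mathbf Q\vec\gamma
+\tilde\pi\mathbf P\mathbf T_{0,\phi}\mathbf T_{\phi,\phi}^{\Delta+1}\mathbf A^2\mathbf T_{\phi,0}\mathbf Q\vec{\mathbf 1}
+\tilde\pi\mathbf B_0\mathbf P\mathbf T_{0,\phi}\mathbf T_{\phi,\phi}^{\Delta+1}\mathbf A\mathbf T_{\phi,0}\mathbf Q\vec{\mathbf 1}\\
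&+\sum_{k=1}^{\Delta+2}\tilde\pi\mathbf B_{\Delta+2-k}\mathbf P\mathbf T^{(k)}\mathbf Q\vec{\mathbf 1}
-\sum_{k=1}^{\Delta+1}\tilde\pi\mathbf M_{\Delta+1-k}\mathbf P\mathbf T^{(k)}\mathbf Q\vec\gamma .\end{aligned}\tag{10}$$

*Proof:* By construction,
$$\Pr(\alpha=j,\ \omega=k,\ \beta=j')=\tilde\pi_j(\mathbf P\mathbf T^{(k)}\mathbf Q)_{j,j'},\qquad \mathbf A^2=\sum_{i\ge0}(i+1)\mathbf T_{\phi,\phi}^i.$$
Equation (9) is $\mathbb E\{\omega\}=\sum_kk\,\pi\mathbf T^{(k)}\vec{\mathbf 1}$. Equation (10) is the expectation, term by term, of
$$\begin{aligned}\lambda={}&\gamma_\beta+(\omega-\Delta-2)^++\alpha\mathbf 1\{\omega\ge\Delta+3\}\\&+(\alpha+\omega-\Delta-2)^+\mathbf 1\{\omega\le\Delta+2\}-\gamma_\beta\mathbf 1\{\alpha+\omega\le\Delta+1\}.\end{aligned}\tag{11}$$
To check (11), note that the three middle terms add up to $(\alpha+\omega-\Delta-2)^+$. If $\alpha+\omega\le\Delta+1$, both sides vanish. Otherwise the right side is $1-g(\beta)+g(\alpha+\omega)-1$, which is $\lambda$ by (8). All five terms are integrable by Proposition 2. ∎

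**Theorem 1.** Assume (1) and end-to-end GMDS (III). For every $L\ge1$ and $\Delta\ge0$, the slot error probability $p_e$ is the quotient of (10) by (9), as asserted in [1]. Equivalently,
$$p_e=p^\star=1-\frac{\tilde\pi\mathbf M_\Delta\vec{\mathbf 1}+\sum_{k=1}^{\Delta}\tilde\pi\mathbf M_{\Delta-k}\mathbf P\mathbf T_{0,\phi}\mathbf T_{\phi,\phi}^{k-1}\vec{\mathbf 1}}{1+\pi\mathbf T_{0,\phi}\mathbf A\vec{\mathbf 1}}.\tag{12}$$

*Proof:* By (5) and Lemma 3, $p(u)\to p^\star$, so $p_e=p^\star$. Lemma 4 evaluates the second expression in (7), and (12) is the first expression written with matrices. ∎

**Remark 1.** Equations (9) and (10) are [1, Corollaries 7 and 8], with $\pi=\pi^\infty$ and with each matrix given its probabilistic meaning. This settles four points of notation:

- The matrices $\mathbf P$ and $\mathbf Q$, whose entries [1] omits, are those defined above.
- The $k=1$ summands use $\mathbf T_{0,0}$.
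- The slices in the last term are taken by the value of $a$.
- The debt increment carries the factor $K$, as in (3).

For numerical work, [1] caps the state space. Appendix B shows that the formula for the capped chain converges to $p^\star$.

## V. Generalization to Arbitrary Packet Lengths

We now drop (III). All $N_l$ are finite, and the code satisfies (I). Let $R_l^S(u)$ be the rank, on the columns $S$, of the coefficient rows stored at $r_l$ after slot $u$. Then $R_0^S(u)=|S\cap[Ku]|$ and $R_l^S(0)=0$. The following is the tandem-queue law of [9], [10], stated for column subsets.

**Lemma 5.** On every finite horizon, with probability tending to one as $|\mathbb F|\to\infty$, all $S,l,u$ satisfy
$$R_{l+1}^S(u)=\min\big\{R_{l+1}^S(u-1)+N_l\bar e_l(u),\ R_l^S(u)\big\}.\tag{13}$$

*Proof:* Restrict all rows to $S$. The span at $r_{l+1}$ lies in the span at $r_l$. If the inclusion is strict, some row stored at $r_l$ lies outside the smaller span. Given the other coefficients, at most one value of this row's coefficient puts the next combination in that span. So each received symbol raises the rank until the spans agree, except with probability at most $1/(|\mathbb F|-1)$. Take a union bound over the finitely many symbols and sets $S$. ∎

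Extend the i.i.d. erasures to all integer times. A *cut* of the window $(u-n,u]$ is a sequence $u-n=\tau_0\le\dots\le\tau_L=u$. Define
$$C_n(u)=\min_{\text{cuts}}\ \sum_{l=0}^{L-1}N_l\sum_{\tau_l<w\le\tau_{l+1}}\bar e_l(w),\qquad Y_n=Kn-C_n(0).$$
Choose $\theta>1$ such that
$$\rho\triangleq\max_l\ \theta^K(\bar q_l+q_l\theta^{-N_l})<1.$$
This is possible because, at $\theta=1$, each expression equals one and has derivative $K-q_lN_l<0$. Put $\eta(u)=\sum_{n>u}(n+1)^{L-1}\rho^n$.

**Theorem 2.** Assume (1) and (I), with all $N_l$ finite. Let $L\ge1$ and $u>\Delta\ge0$.

**(a)** The error probabilities are
$$p(u)=\Pr\Big(\max_{\Delta<n\le u}Y_n>\max_{0\le n\le\Delta}Y_n\Big),\qquad p_e=\Pr\Big(\sup_{n>\Delta}Y_n>\max_{0\le n\le\Delta}Y_n\Big).\tag{14}$$
They satisfy $0\le p_e-p(u)\le\eta(u)$.

**(b)** If every upstream length is at least $Ku$, then $p(u)=p^\star(u)$ and $|p_e-p^\star|\le\eta(u)$. Hence, with the other parameters fixed, $p_e\to p^\star$ exponentially fast in the smallest upstream length.

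*Proof:* (a) By induction on $u$, (13) gives
$$R_{l+1}^S(u)=\min_{0\le\tau\le u}\Big\{R_l^S(\tau)+N_l\sum_{\tau<w\le u}\bar e_l(w)\Big\}.$$
Composing over the hops,
$$R_L^S(u)=\min_{0\le n\le u}\big\{|S\cap[K(u-n)]|+C_n(u)\big\}.$$
Deleting the columns of $\mathbf s(u-\Delta)$ lowers the terms with $n\le\Delta$ by $K$ and leaves the others unchanged. By (2), this message is decodable at time $u$ exactly when some $n\le\Delta$ maximizes $Kn-C_n(u)$ over $0\le n\le u$. Shifting time by $u$ gives the formula for $p(u)$. These events increase with $u$, which gives the formula for $p_e$.

A window of length $n$ has at most $(n+1)^{L-1}$ cuts. The cost $C$ of a fixed cut is a sum of $n$ independent terms, so
$$\Pr(C<Kn)\le\mathbb E\{\theta^{Kn-C}\}\le\rho^n.$$
Since $Y_0=0$, we get $p_e-p(u)\le\sum_{n>u}\Pr(Y_n>0)\le\eta(u)$.

(b) Up to time $u$, all ranks are at most $Ku$. So in (13) an upstream delivery copies the sender's rank, and an erasure changes nothing. Hence $R_l^S(w)=|S\cap[Kf_l(w)]|$ for $l<L$ and $w\le u$. On the last hop, (13) is then (4), and Proposition 1 gives $p(u)=p^\star(u)$.

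For $u'>u$, raise the upstream lengths to at least $Ku'$. This does not increase $\rho$, so (a) applied to the new network gives $0\le p^\star(u')-p^\star(u)\le\eta(u)$. Let $u'\to\infty$. Both $p^\star$ and the original $p_e$ then lie in $[p^\star(u),\,p^\star(u)+\eta(u)]$. ∎

## VI. A Numerical Example

We show that (I) and (II) alone do not imply $p_e=p^\star$. Take
$$L=2,\quad K=1,\quad N_0=2,\quad N_1=3,\quad q_0=\tfrac23,\quad q_1=1,\quad\Delta=0.$$
Condition (1) holds, and the random code satisfies (II).

*The true value.* A slot costs at most 2 on the first hop and exactly 3 on the second. The cheapest cut therefore assigns every slot to the first hop. So $Y_n$ is a $\pm1$ random walk that steps up with probability $1/3$. By (14), $p_e$ is the probability that this walk ever reaches $1$:
$$p_e=\frac{1/3}{2/3}=\frac12.$$

*The value of the formula.* The quantity $p^\star(u)$ does not involve $N_0$. By Theorem 2(b), we may compute it from (14) with $N_0=2u$. A cut of a window of length $n\le u$ then costs less than $n$ only if its whole first-hop interval is erased. If the cut assigns $m$ slots to the second hop, we also need $3m<n$. So the $2m+1$ slots preceding the last $m$ must all be erased on the first hop. A union bound over $m$ gives
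$$p^\star\le\sum_{m\ge0}3^{-(2m+1)}=\frac38<p_e.$$

The gap persists for $q_1<1$ close to one. By the bounds in the proof of Theorem 2, both $p_e$ and $p^\star$ are locally uniform limits of polynomials in $q_1$, and hence are continuous.

## VII. Conclusion

Below capacity and under end-to-end GMDS, the formula of [1] follows from one column deletion, the convergence of a Markov chain, and two integer identities. It is exact for ideal upstream hops, and it is the limit for long upstream packets. With finite upstream packets, a relay may hold fewer equations than unknowns, and the exact error probability is (14).

## Appendix A: Proof of Lemma 2

We use two textbook facts about irreducible chains on a countable set [15].

- *Foster's criterion.* The chain is positive recurrent if some function $V\ge0$ has an expected one-step change that is bounded above everywhere and is at most a negative constant outside a finite set.
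- *Convergence.* If the chain is positive recurrent and aperiodic, its law converges in total variation to its unique stationary law.

A slot without erasures sets every $d_l$ to zero. Each further such slot lowers a positive debt, because $N>K$. So $\mathbf 0$ is reachable from every state and has a self-loop. The chain is therefore irreducible and aperiodic.

Choose $\varepsilon$ with $0<\varepsilon L<q_{L-1}N-K$, and set
$$V=I_d+Ka+\varepsilon\sum_{l=0}^{L-1}(L-l)d_l.$$
By (6), $I_d+Ka$ increases by at most $K$ in a slot. When $I_d\ge N$, it changes by exactly $K-N\bar e_{L-1}$. The sum $\sum_l(L-l)d_l$ changes by $L-\sum_{l=1}^Lc_l$, and $c_{l+1}\ge\bar e_ld_l$. So the expected change of $V$ is at most
$$K+\varepsilon L-q_{L-1}N\,\mathbf 1\{I_d\ge N\}-\varepsilon\sum_lq_ld_l.$$
This is at most a negative constant outside a finite set, and both facts apply.

For the mean of $a$, let $t\ge Ln$ and split the last $Ln$ slots into consecutive blocks $0,\dots,L-1$ of length $n$. If each hop $l$ delivers at least once in block $l$, then $a(t)<Ln$. Letting $t\to\infty$ gives $\mu(a\ge Ln)\le\sum_l\bar q_l^{\,n}$, so the mean is finite. ∎

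## Appendix B: Convergence of the Capped Formula

Cap every coordinate at $m$ after each update (6). The proofs of Proposition 2 and Lemmas 3 and 4 apply unchanged to this finite chain. Its quotient of (10) by (9) is therefore its long-run frequency of the event in (5).

The update is monotone, so under the same erasures the capped chain stays below $X$. In particular, it is at $\mathbf 0$ whenever $X$ is. The two chains, and their events in (5), thus agree throughout every excursion of $X$ from $\mathbf 0$ that does not exceed the cap.

The excursions are i.i.d., and their length $\sigma$ has finite mean. By the law of large numbers, the two frequencies differ by at most
$$\frac{\mathbb E\{\sigma\,\mathbf 1\{\text{the excursion exceeds }m\}\}}{\mathbb E\{\sigma\}}.$$
This tends to zero as $m\to\infty$, by dominated convergence. ∎

## References

[1] K. Huang, X. Xie, C. Chen, W. Guan, X. Wang, and J. Zhang, "On the stochastic analysis of random linear streaming codes in multi-hop relay networks," arXiv:2512.15049, 2025.

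[2] E. Martinian and C.-E. W. Sundberg, "Burst erasure correction codes with low decoding delay," *IEEE Trans. Inf. Theory*, 2004.

[3] S. L. Fong, A. Khisti, B. Li, W.-T. Tan, X. Zhu, and J. Apostolopoulos, "Optimal streaming erasure codes over the three-node relay network," *IEEE Trans. Inf. Theory*, 2020.

[4] E. Domanovitz, A. Khisti, W.-T. Tan, X. Zhu, and J. Apostolopoulos, "Streaming erasure codes over multi-hop relay network," arXiv:2006.05951, 2020.

[5] E. Martinian, "Dynamic information and constraints in source and channel coding," Ph.D. dissertation, MIT, 2004.

[6] P.-W. Su, Y.-C. Huang, S.-C. Lin, I-H. Wang, and C.-C. Wang, "Random linear streaming codes in the finite memory length and decoding deadline regime—Part I: Exact analysis," *IEEE Trans. Inf. Theory*, 2022.

[7] K. Huang, W. Guan, X. Wang, J. Zhang, and K. Cai, "On the analysis of random linear streaming codes in stochastic channels," arXiv:2509.01894, 2025.

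[8] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi, and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, 2006.

[9] D. S. Lun, M. Médard, R. Koetter, and M. Effros, "On coding for reliable communication over packet networks," arXiv:cs/0510070, 2005.

[10] T. K. Dikaliotis, A. G. Dimakis, T. Ho, and M. Effros, "On the delay of network coding over line networks," arXiv:0910.3975, 2009.

[11] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, 1952.

[12] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, 1962.

[13] M. Fidler, "An end-to-end probabilistic network calculus with moment generating functions," arXiv:cs/0507004, 2005.

[14] O. Ayan, H. M. Gürsu, A. Papa, and W. Kellerer, "Probability analysis of age of information in multi-hop networks," arXiv:1911.09957, 2019.

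[15] P. Brémaud, *Markov Chains: Gibbs Fields, Monte Carlo Simulation, and Queues*. Springer, 1999.

[16] J. T. Schwartz, "Fast probabilistic algorithms for verification of polynomial identities," *J. ACM*, 1980.
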